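\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Fut}{\mathsf{Future}}
\newcommand{\Past}{\mathsf{Past}}

\title{Self-Improving Sorting of Random Walks\\ and Hidden Markov Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A self-improving algorithm learns from sample inputs to run as fast as the best algorithm for an unknown input distribution. For sorting $n$ keys the target is expected time $O(n+H)$, where $H$ is the entropy of the sorted order. Ailon et al.\ reached this target when the keys are independent, and left open strongly dependent inputs such as the labels seen by a random walk on a graph. We settle this case. For every hidden Markov source with $m\le \mathrm{poly}(n)$ states and every constant $\varepsilon>0$, our algorithm trains on $mn^{\varepsilon}$ instances in time $O(mn^{1+\varepsilon})$, and then sorts in expected time $O(n+H)$. It needs no stationarity, mixing or identifiability assumption, and it never learns the model. The guarantee is also agnostic: on an \emph{arbitrary} distribution the expected time is $O(n+H+\Delta)$, where $\Delta$ measures the distance to the closest $m$-state source by a combination of transport cost and relative entropy. We complement this with lower bounds showing that $mn^{\Omega(1)}$ training instances are necessary and that the linear dependence on $\Delta$ cannot be improved.
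\end{abstract}

\section{Introduction}

An algorithm that is run repeatedly on inputs from one source has a chance to learn. Self-improving algorithms, introduced by Ailon, Chazelle, Clarkson, Liu, Mulzer and Seshadhri~\cite{ailon}, turn this into a learning problem. In a training phase the algorithm receives independent instances from an unknown distribution. Afterwards it must be correct on every input, and its expected running time should be within a constant factor of that of an algorithm designed with full knowledge of the distribution. This is one of the earliest models of data-driven algorithm design~\cite{gupta}. Its benchmark is demanding, since the learner competes with all algorithms and not with a parametrized family.

The basic example is sorting $n$ keys by comparisons. If the sorted order has entropy $H$, then every algorithm needs expected time $\Omega(n+H)$. Ailon et al.\ match this bound when the keys are \emph{independent}, using $O(n^{\varepsilon})$ training instances and $O(n^{1+\varepsilon})$ space. Their algorithm learns one typical instance, uses it to divide the line into buckets that each receive a constant number of keys, and learns a search tree that sends each key to its bucket. They also show that some assumption is needed, since optimal sorting for arbitrary distributions takes exponential space.

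Independence is a poor model of sequential data, where each item says a great deal about the next. Among the directions that Ailon et al.\ leave open is the case in which the input is generated by a random walk on a graph labeled with numbers. Later work has allowed independent groups of keys and mixtures of product distributions~\cite{cjy,ccjw}, but neither covers a random walk. Can a sorter learn, from polynomially many samples, to run in optimal time on such inputs? Can it do so when the states of the walk are hidden, or when the model is only approximately right?

\subsection{Our Results and Contributions}

We answer these questions affirmatively. An \emph{$m$-state source} has a hidden state in $[m]$. At each step it emits a real number and moves to a new state, according to a law that depends only on the step and the current state. Random walks on graphs with $m$ vertices and hidden Markov models with $m$ states are special cases. Throughout, $m$ is at most polynomial in $n$.

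\paragraph{Limits of typical instances.} Section~\ref{sec:typical} gives random walks on which two natural approaches fail. Bucketing by a typical instance can leave most of the work undone, and identifying the states of the walk can cost far more than sorting.

\paragraph{Main algorithm.} In Section~\ref{sec:alg} we give a sorter that uses $mn^{\varepsilon}$ training instances and $O(mn^{1+\varepsilon})$ training time and space, and then runs in expected time $O(n+H)$ on any $m$-state source. To our knowledge, no entropy-optimal sorter with polynomial training was known for random walks, even without hidden states. Learning a general hidden Markov model is as hard as learning parities with noise~\cite{mossel}, so it matters that our algorithm does not fit a model.

The algorithm compares each key with medians of those training instances that have agreed with the input so far. From time to time it looks for the key near the two ends of the interval that these comparisons define. When no training instance agrees any longer, it forgets the history and restarts. We show that a typical restart exhibits substantially more than $\log m$ bits that can be computed both from the past of the input (given the sorted order) and from its future. The state can carry only $\log m$ of these bits, so the remainder is paid for by $H$.

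\paragraph{Robustness to model error.} The same algorithm can be trained and run on any distribution $P$. Its expected time is then $O(n+H+\Delta_m(P))$, where $\Delta_m(P)$ is a distance from $P$ to the model class, defined in Section~\ref{sec:prelim}. This distance allows two kinds of error at once. Probabilities may be wrong, at the price of the relative entropy. Keys may also be moved, in an arbitrarily correlated way, at a price logarithmic in the number of ranks each one travels. The algorithm does not need to know $\Delta_m(P)$, and its expected time is $O(n\log n)$ on every input.

\paragraph{Lower bounds.} In Section~\ref{sec:lower} we show that expected time $O(n+H)$ for all $m$-state sources requires $mn^{\Omega(1)}$ training instances. In particular, polynomial training is possible only for polynomially many states. We also show that the additive term $\Delta_m(P)$ is necessary up to a constant factor, even with $2^n$ training instances.

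\paragraph{Beyond hidden states.} The analysis uses only one property of the source, which we call its \emph{width}. In Section~\ref{sec:sources} we bound the width of $m$-state sources, and also of low-rank sequence distributions, which need not have a small hidden state.

\subsection{Other Related Work}

The closest results are those of Cheng, Jin and Yan~\cite{cjy}. For a hidden mixture of $m$ product distributions they obtain expected time $O((n\log m+H)/\varepsilon)$, with $O(mn\log(mn))$ training instances and $O(mn+m^{\varepsilon}n^{1+\varepsilon})$ space. A mixture is an $m$-state source whose state never changes. It has $\log m$ hidden bits in total, whereas a general $m$-state source has up to $n\log m$. The same paper, and Cheng, Chiu, Jin and Wong~\cite{ccjw}, treat hidden independent groups in which all keys are well-behaved functions of one parameter. That model is incomparable with ours. Self-improving algorithms are also known for several geometric problems~\cite{ailon,cms,cw}. If the distribution is known and computation is free, then $H+O(n)$ comparisons always suffice~\cite{fredman,moran}, so the difficulty lies in learning and running time.

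Repeatedly testing the median of a distribution is a classical way to search~\cite{mehlhorn}. Dinitz, Im, Lavastida, Moseley, Niaparast and Vassilvitskii~\cite{dinitz} alternate such tests with searches near the endpoints of the current interval, over a radius exponential in the number of tests. They show that this makes a single search in a fixed array robust to earth mover's error in a predicted distribution (see~\cite{dong} for trees). We use their alternation rule, with more closely spaced endpoint searches. In our setting the array consists of other keys that depend on the target, and the medians must be learned. The sum of logarithmic displacements is an error measure in the work of Bai and Coester~\cite{bai} on sorting with predictions.

Cutting a sequence into longest pieces that match a reference sample is the idea of Ziv--Merhav parsing~\cite{ziv}. Sharan, Kakade, Liang and Valiant~\cite{sharan} use the small mutual information between past and future to predict a hidden Markov model from short windows, without learning it. Both works concern the symbols of the sequence. A sorter may pay only for their order, whose entropy can be much smaller.

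\section{Preliminaries}\label{sec:prelim}

An instance is a vector $x\in\R^n$. We identify the key $x_i$ with the pair $(x_i,i)$ and order pairs lexicographically, so keys with different indices are never equal. Let $\pi(x)$ be the permutation that sorts $x$. For a distribution $P$ on instances, let $H_P$ be the entropy of $\pi(X)$ for $X\sim P$. We write $x_{<a}$ and $x_{\ge a}$ for the prefix and suffix of $x$ at index $a$. Logarithms are in base $2$.

Our algorithm accesses input and training keys only through three-way comparisons. All other computation is on a word RAM with $\Theta(\log n)$-bit words. Any comparison-based sorter makes at least $H_P/\log 3$ comparisons in expectation and must write its output, so it takes expected time $\Omega(n+H_P)$ even if it knows $P$.

A distribution $Q$ on $\R^n$ has \emph{width at most $m$} if, for each $a\in[n]$, there is a probability measure $\nu_a$ on suffixes such that
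\begin{equation}\label{eq:width}
Q(Y_{\ge a}\in A\mid Y_{<a}=y_{<a})\le m\,\nu_a(A)
\end{equation}
for almost every prefix $y_{<a}$ and every measurable set $A$. In the terminology of~\cite{issa}, the maximal leakage from past to future is at most $\log m$. Every $m$-state source has width at most $m$ (Section~\ref{sec:sources}).

To compare instances $x$ and $y$, sort their $2n$ keys together, placing $x_i$ just before $y_i$ if the two are equal. Let $D_i\ge1$ be the distance between the positions of $x_i$ and $y_i$, and let $d(x,y)=\sum_i\log D_i$. Note that $d(x,x)=0$. Our error measure is
\[
\Delta_m(P)=\inf\big\{\E\,d(X,Y)+\KL(P'\,\|\,Q)\big\},
\]
where the infimum is over all $Q$ of width at most $m$, all distributions $P'$, and all couplings of $X\sim P$ with $Y\sim P'$. If $P$ has width at most $m$, then $\Delta_m(P)=0$.

We use three standard tools.

\begin{fact}[\cite{blumer}]\label{fact:net}
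Draw $N\ge2$ independent samples from a distribution on $\R^k$. With probability at least $1-\delta$, every axis-parallel box that contains no sample has probability $O((k\log N+\log(1/\delta))/N)$.
\end{fact}

\begin{fact}[\cite{huddleston}]\label{fact:finger}
A sorted list can be maintained in linear space so that insertion or deletion at a given position takes $O(1)$ amortized time. Given a pointer to an item, a \emph{finger search} for a key $k$ positions away takes $O(\log(k+2))$ time.
\end{fact}

\begin{fact}[\cite{patrascu}]\label{fact:fusion}
A set of $k$ integers of $w$ bits can be maintained in linear space on a $w$-bit word RAM, with insertion, deletion, predecessor and successor in $O(1+\log k/\log w)$ time.
\end{fact}

\subsection{Typical Instances and Random Walks}\label{sec:typical}

Let $n=k^2$ with $k\ge 2$, and consider a graph with $k$ stages. Each stage has $k$ disjoint directed paths of $k$ vertices, and the walk follows a uniformly random path in each stage. The $k^2$ paths take their labels from disjoint intervals of the line, in an arbitrary order along each path. Then $H_P\le k\log k=o(n)$.

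A fixed list of $n$ bucket boundaries has on average at most one boundary in each interval. Hence, in expectation, at least half of the stages put all their $k$ keys into at most three buckets, and mergesorting the buckets costs $\Omega(n\log n)$. Viewing the walk as a mixture of product distributions does not help, since that requires $k^k$ components. Indeed, a product distribution that can produce two different walks can also produce a sequence that changes paths within a stage.

One might instead try to identify each vertex of the walk, using the transition probabilities as a guide. But take $n$ layers of $n$ vertices, with uniform transitions between consecutive layers and labels that increase from layer to layer. Then $H_P=0$, while identifying the vertices takes $\Omega(n\log n)$ comparisons. The sorter must therefore decide, as it runs, how precisely each key needs to be known.

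\section{Algorithm}\label{sec:alg}

Fix constants $\varepsilon\in(0,1]$ and $c\ge1$, and an integer $1\le m\le n^c$. Set
\[
g=\lfloor(\varepsilon/6)\log n\rfloor,\qquad N=m2^{4g},\qquad h=\lfloor\log N\rfloor+1,\qquad s=\lfloor\gamma h\rfloor,
\]
where $\gamma\in(0,1)$ is a sufficiently small constant depending on $\varepsilon$ and $c$. We may assume that $n$ is large. Then $g$, $h$ and $s$ are $\Theta(\log n)$, and $h/g$ is bounded independently of $\gamma$. Divide $[n]$ into \emph{blocks} of $s$ consecutive indices, the last one possibly shorter.

\paragraph{Training.} Draw $N$ training instances. For each $a\in[n]$ we build a tree $T_a$ that examines the keys from index $a$ to the end of its block. Within $T_a$, let
\[
r_i(x)=|\{j: a\le j<i,\ x_j<x_i\}|.
\]
Every node has an index $i$ and a set of training instances, called its \emph{survivors}. There are two kinds of internal nodes.
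\begin{itemize}
\item A \textbf{rank node} compares $r_i(x)$ with a median $r$ of the survivors' values of $r_i$. The outcomes $<$ and $>$ lead to rank nodes with index $i$. The outcome $=$ leads to a value node with index $i$.
\item A \textbf{value node} compares $x_i$ with a median $\theta$ of the survivors' $i$th keys. The outcomes $<$ and $>$ lead to value nodes with index $i$, and $=$ leads to a rank node with index $i+1$. A fourth \emph{skip} edge makes no test and leads to a rank node with index $i+1$.
\end{itemize}
The root is a rank node with index $a$, and all $N$ instances survive there. A child keeps the survivors that agree with the outcome on its edge, and a skip edge keeps them all. A node without survivors is a \emph{dead leaf}. A node whose index is past the end of the block is also a leaf.

Medians are chosen among the survivors' values. Thus equality never leads to a dead leaf, while a strict outcome keeps at most half of the survivors. Every path has at most $h$ strict outcomes, at most $h+s$ value tests, and length $O(\log n)$.

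The path to a rank node with index $i$ determines the order of $x_a,\dots,x_{i-1}$. The node stores the indices of the $r$th and $(r+1)$st smallest of these keys, where they exist. A rank test therefore takes at most two comparisons, and on equality it identifies the neighbors of $x_i$ among these keys.

\paragraph{Locating the keys.} A \emph{pass} finds the place of each input key in a sorted list $L$, which we specify below. It handles a block by starting at the root of $T_a$, where $a$ is the first index of the block. Define \emph{checkpoints} as follows: $0$ is a checkpoint, and the next checkpoint after $t$ is $t+1+\lfloor\gamma t\rfloor$. The key $x_i$ is processed in three steps.
\begin{enumerate}
\item \textbf{Rank tests.} Follow rank nodes until a value node is reached. Initialize an open interval $J$ containing $x_i$, and set $t=0$.
\item \textbf{Endpoint search.} If $t$ is a checkpoint, find the places in $L$ of the two endpoints of $J$. Run a finger search for $x_i$ from each of them for $O(t+1)$ steps. This budget is large enough to succeed whenever at most $2^t$ input keys of $L$ lie strictly between $x_i$ and that endpoint. If either search succeeds, take the skip edge and go to the next key.
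\item \textbf{Value test.} Compare $x_i$ with the key $\theta$ of the current node and follow the corresponding edge. If $x_i=\theta$, find the place of $\theta$ in $L$ and go to the next key. Otherwise intersect $J$ with the open side of $\theta$ that contains $x_i$, increase $t$, and return to Step~2.
\end{enumerate}
If a dead leaf is reached while processing $x_i$, locate $x_i$ by an ordinary $O(\log n)$-time search. Then, if the block is unfinished, restart at the root of $T_{i+1}$. The indices handled during one descent of a tree form a \emph{phrase}. The phrases of a pass partition $[n]$ into intervals, and we call a phrase \emph{dead} if its descent ends at a dead leaf.

\paragraph{Sorting.} The algorithm makes two passes. The second one sorts. The first one divides the keys into small buckets, so that the second can place endpoints in constant amortized time.
\begin{itemize}
\item \textbf{First pass.} Choose a uniformly random set of $\lceil n/\log^2n\rceil$ indices, and sort their keys. These \emph{landmarks} form the list $L$ and cut the line into half-open \emph{buckets}. Run a pass in which $J$ starts as the whole line. This finds the bucket of every key.
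\item \textbf{Second pass.} Process the keys in the order $x_1,\dots,x_n$, keeping one sorted list per bucket. For $x_i$, the list $L$ holds the earlier keys of its bucket, and $x_i$ is inserted once it is located. The interval $J$ starts as the interval between the neighbors of $x_i$ among the earlier keys of its phrase, with $\pm\infty$ for a missing neighbor. An endpoint outside the bucket is placed at the corresponding end of $L$.
\end{itemize}
The output is the concatenation of the lists, so it is always correct.

\subsection{Analysis}

\begin{theorem}\label{thm:main}
Fix $\varepsilon\in(0,1]$ and $c\ge1$. Let $m\le n^c$ and let $P$ be any distribution on $\R^n$. The algorithm uses at most $mn^{\varepsilon}$ training instances from $P$ and $O(mn^{1+\varepsilon})$ training time and space. With probability at least $1-1/n$ over the training instances, its expected time on a fresh instance from $P$ is
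\[
O\big(n+H_P+\Delta_m(P)\big).
\]
For every training set and every input, its expected time is $O(n\log n)$. The hidden constants depend only on $\varepsilon$ and $c$.
\end{theorem}

We first describe the idea. A phrase costs $O(\log n)$, and each block has at most one phrase that is not dead. So the task is to count dead phrases.

Suppose that an endpoint search for $x_i$ fails in the second pass. Then $J$ still contains keys from earlier phrases, and the nearest of them would have answered all the value tests so far just as $x_i$ did. The sorted order tells us which key that is, and it also answers the rank tests. Thus the leaf reached by a phrase can be computed from the sorted order, the keys \emph{before} the phrase, and a short hint. On the other hand, every dead leaf has probability much smaller than $1/m$, and by~\eqref{eq:width} the past alone can rarely predict such an event. Each dead phrase must therefore use $\Omega(\log n)$ bits of the sorted order. Since the search radius grows exponentially, a key that has moved $D$ positions adds only $O(\log D)$ bits to the hints.

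We now make this precise. The first lemma collects the data structure work, and its proof is in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:time}
Training takes $O(mn^{1+\varepsilon})$ time and space. For every training set and input, the expected sorting time is $O(n+\E[F_1+F_2]\log n)$, where $F_j$ is the number of dead phrases in pass $j$.
\end{lemma}

For a leaf $v$, let $A_v$ be the set of instances that agree with every test outcome on the path to $v$.

\begin{lemma}\label{lem:rare}
With probability at least $1-1/n$ over the training instances, every dead leaf $v$ of every tree satisfies $P(A_v)=O(\log^2n/N)$.
\end{lemma}

\begin{proof}
Fix $a$, and map an instance $x$ to the vector of the numbers $x_i$ and $r_i(x)$, for $i$ from $a$ to the end of its block. This map has at most $2s$ coordinates and does not depend on the training set. For a dead leaf $v$ of $T_a$, the set $A_v$ is the preimage of an axis-parallel box and contains no training instance. Apply Fact~\ref{fact:net} with $\delta=1/n^2$ and take a union bound over $a$.
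\end{proof}

The next lemma needs some notation. Let $G$ be the set of all training keys. The \emph{code} of a key $z$ is twice the number of elements of $G$ below $z$, plus one if $z\in G$. Codes are integers in $[0,2nN]$, and comparing $z$ with a training key gives the same outcome as comparing their codes. Given the landmark indices, let $\omega(x)$ consist of $\pi(x)$ and the codes of the landmarks.

Insert $x_1,\dots,x_n$ in this order into an unbalanced binary search tree, and for $i\ge2$ let $p(i)$ be the index of the parent of $x_i$. Then $p$ is determined by $\pi(x)$, the key $x_{p(i)}$ is the predecessor or successor of $x_i$ among $x_{<i}$, and every index is the parent of at most two others. Given a second instance $y$, put $\lambda_1=\log D_1$ and $\lambda_i=\log D_i+\log D_{p(i)}$ for $i\ge2$. We have
\begin{equation}\label{eq:lambda}
\sum_{i=1}^n\lambda_i\le3\,d(x,y).
\end{equation}

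\begin{lemma}\label{lem:decode}
Fix the training set, the landmark indices and one of the two passes. There are an absolute constant $C$ and maps $\Fut_a,\Past_a$, for $a\in[n]$, with the following property. Let $x,y$ be any instances, and suppose that on input $x$ the pass has a dead phrase $I=[a,b]$ that ends at the leaf $v$. Then there is a self-delimiting binary string $\kappa$ of length at most $g/2+C\sum_{i\in I}\lambda_i$ such that
\[
\Fut_a(\kappa,y_{\ge a})=v=\Past_a(\kappa,\omega(x),y_{<a}).
\]
The pair $(a,\kappa)$ determines $b$, and $\Fut_a(\kappa,\cdot)$ depends only on the coordinates in $I$.
\end{lemma}

\begin{proof}
For $i\in I$, let $t_i$ be the number of value tests made on $x_i$. Let $e_i$ be the last checkpoint at which the endpoint search for $x_i$ failed, or $0$ if none failed. The tests stop by the next checkpoint, so $0\le t_i-e_i\le1+\gamma t_i$. Put $u_i=e_i$ if $e_i\ge\lambda_i$, and $u_i=0$ otherwise. Call the first $u_i$ value tests on $x_i$ \emph{safe}. The number of remaining value tests is
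\begin{equation}\label{eq:unsafe}
t_i-u_i\le1+\gamma t_i+\lambda_i.
\end{equation}

We claim that the outcomes of the safe tests can be computed from $y_i$, and also from $(\omega(x),y_{<a})$. Suppose $u_i>0$, and let $J$ be the interval after $e_i$ value tests. Every key in $J$ gives the same outcomes as $x_i$ on these tests. Because the search failed, more than $2^{e_i}$ input keys of $L$ lie in $J$ on each side of $x_i$. Fewer than $D_i\le2^{e_i}$ keys lie between $x_i$ and $y_i$, so $y_i\in J$. This proves the first half of the claim.

In the first pass, the largest landmark below $x_i$ lies in $J$. The permutation $\pi(x)$ identifies this landmark, and its code determines its comparisons with training keys.

In the second pass, the input keys of $L$ are earlier keys. Hence the predecessor and successor of $x_i$ among $x_{<i}$ both lie in $J$, and in particular $x_{p(i)}\in J$. The interval $J$ contains no earlier key of the phrase, so $p(i)<a$. At least $2^{e_i}$ input keys lie in $J$ on each side of $x_{p(i)}$, while fewer than $D_{p(i)}\le2^{e_i}$ keys lie between $x_{p(i)}$ and $y_{p(i)}$. Thus $y_{p(i)}\in J$. This key is determined by $\pi(x)$ and $y_{<a}$, which proves the claim.

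The string $\kappa$ has three parts. Each integer $k$ in it is written in a prefix code with $O(\log(|k|+2))$ bits.
\begin{enumerate}
\item The length of $I$, and the numbers $t_i$ and $u_i$ for $i\in I$.
\item The outcomes of the value tests that are not safe, at two bits each.
\item A description of the sorted list of the $2|I|$ keys $x_i,y_i$ with $i\in I$, \emph{without} their indices. For each position it says whether the key comes from $x$ or from $y$. For each position holding some $x_i$, it gives the signed distance to the position of $y_i$. This distance has absolute value at most $D_i$.
\end{enumerate}
We have $|I|\le s$ and $\sum_{i\in I}t_i\le h+s\le2h$. By concavity, $\sum_{i\in I}\log(1+t_i)\le s\log(1+2h/s)$. Together with~\eqref{eq:unsafe}, this gives
\[
|\kappa|\le C\Big(\gamma h\log(2/\gamma)+\sum_{i\in I}\lambda_i\Big)
\]
for an absolute constant $C$. Since $h/g$ is bounded independently of $\gamma$, we can choose $\gamma$ so that $C\gamma h\log(2/\gamma)\le g/2$.

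Both maps retrace the descent of $T_a$. Part~1 tells them when to take a skip edge and which tests are safe. Part~2 answers the tests that are not safe, and the claim answers those that are. The map $\Past_a$ answers rank tests from $\pi(x)$. The map $\Fut_a$ sorts $y_a,\dots,y_b$ and thereby assigns indices to the $y$-positions in Part~3. The signed distances then assign indices to the $x$-positions. This gives the order of $x_a,\dots,x_b$, which answers the rank tests. Both maps therefore reach $v$. On arguments for which the procedure does not reach a dead leaf, they return a failure symbol.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $N\le mn^{\varepsilon}$. The training bounds follow from Lemma~\ref{lem:time}, and so does the bound $O(n\log n)$, since $F_1,F_2\le n$.

Fix a training set for which Lemma~\ref{lem:rare} holds. Fix also the landmark indices, which are independent of the input, and one of the two passes. Let $Q$ have width at most $m$, with measures $\nu_a$ as in~\eqref{eq:width}. Let $(X,Y)$ be a coupling of $P$ with some $P'$ for which $\KL(P'\|Q)<\infty$. Since $g=\Theta(\log n)$, by Lemma~\ref{lem:time} it suffices to show that the number $F$ of dead phrases on input $X$ satisfies
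\begin{equation}\label{eq:goal}
g\,\E F=O\big(n+H_P+\E\,d(X,Y)+\KL(P'\|Q)\big).
\end{equation}
We count three kinds of dead phrases.

First, call a dead phrase $I$ \emph{displaced} if $C\sum_{i\in I}\lambda_i>g/2$. Phrases are disjoint, so by~\eqref{eq:lambda} there are at most $6C\,d(X,Y)/g$ displaced phrases. For any other dead phrase, Lemma~\ref{lem:decode} gives a string of length at most $g$. We pad it to length exactly $g$, and the two maps ignore the padding.

Second, call a dead leaf $v$ of $T_a$ \emph{popular} if, for some $\kappa\in\{0,1\}^g$,
\[
m\,\nu_a\{y_{\ge a}:\Fut_a(\kappa,y_{\ge a})=v\}>2^{-2g}.
\]
For fixed $\kappa$ these sets are disjoint as $v$ varies, so $T_a$ has at most $m2^{3g}$ popular leaves. A phrase can end at $v$ only if $X\in A_v$. By Lemma~\ref{lem:rare}, the expected number of phrases that end at popular leaves is at most
\[
n\cdot m2^{3g}\cdot O(\log^2n/N)=O(n2^{-g}\log^2n)=O(n/g).
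\]

Third, call the remaining dead phrases \emph{regular}. Let $\sigma$ be the random variable consisting of $\omega(X)$, the set of first indices $a$ of the regular phrases, and their strings $\kappa_a\in\{0,1\}^g$. It takes finitely many values and determines the number $R(\sigma)$ of regular phrases. The landmark codes take $O(n/\log n)$ bits, and the set of first indices takes $n$ bits. Given that set, the strings take $gR(\sigma)$ bits. Hence the entropy of $\sigma$ satisfies
\begin{equation}\label{eq:entropy}
H(\sigma)\le H_P+O(n)+g\,\E R(\sigma).
\end{equation}

For each value $\tau$ in the support of $\sigma$, let $B_\tau$ be the set of instances $y$ such that, for every first index $a$ listed in $\tau$,
\[
\Fut_a(\kappa_a,y_{\ge a})=\Past_a(\kappa_a,\omega,y_{<a})
\]
and this common value is a dead leaf that is not popular. Here $\omega$ and $\kappa_a$ are read from $\tau$. By Lemma~\ref{lem:decode}, $Y\in B_\sigma$ almost surely.

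Fix $\tau$, draw $y$ from $Q$, and examine these conditions in increasing order of $a$. The listed phrases are disjoint, so $y_{<a}$ determines whether the earlier conditions hold. It also determines the value of $\Past_a$. If that value is not an unpopular dead leaf, the condition at $a$ fails. Otherwise, by~\eqref{eq:width} and the definition of popularity, the condition holds with conditional probability at most $2^{-2g}$. Therefore
\[
Q(B_\tau)\le2^{-2gR(\tau)}.
\]

Let $\mu$ be the law of $\sigma$, and define
\[
f(y)=\sum_\tau\mu(\tau)\,2^{2gR(\tau)}\,\mathbf 1[y\in B_\tau].
\]
Then $\E_Qf\le1$, and $f(Y)\ge\mu(\sigma)2^{2gR(\sigma)}$ almost surely. Jensen's inequality gives $\E_{P'}\log f\le\KL(P'\|Q)+\log\E_Qf$. Thus
\[
2g\,\E R(\sigma)-H(\sigma)\le\E\log f(Y)\le\KL(P'\|Q).
\]
With~\eqref{eq:entropy}, this yields $g\,\E R(\sigma)\le H_P+\KL(P'\|Q)+O(n)$. Adding the three counts proves~\eqref{eq:goal}. Averaging over the landmark indices and taking the infimum over $Q$, $P'$ and the coupling completes the proof.
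\end{proof}

\subsection{Lower Bounds}\label{sec:lower}

In this section a sorter may process its training instances in any way. It accesses the new input through comparisons, with other input keys or with numbers of its choice, and it must always be correct. Expectations are over the training set, the input and the sorter's random choices. Theorem~\ref{thm:main} also holds in this sense, since an unlucky training set contributes only $O(\log n)$ to the expectation.

\begin{theorem}\label{thm:samples}
Let $m,K\ge1$ be integers. For every sorter that uses $N\le mK/2$ training instances, there is an $m$-state source $P$ with $H_P\le\log m+n\log K$ on which it makes $\Omega(n\log n)$ comparisons in expectation.
\end{theorem}

\begin{proof}
Fill a table $U[z,i,k]$, for $z\in[m]$, $i\in[n]$ and $k\in[K]$, with independent uniform numbers from $[0,1]$. The table defines a source that chooses $z,k_1,\dots,k_n$ independently and uniformly, and outputs $X_i=U[z,i,k_i]$. This is an $m$-state source with state $z$, and $H_P\le\log m+n\log K$.

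Call a key of the new input \emph{fresh} if no training instance used its table entry. Each key is fresh with probability at least $1-N/(mK)\ge1/2$, so the number $M$ of fresh keys has mean at least $n/2$. Condition on the table positions used by all instances, the training values and the sorter's random choices. The fresh keys are still independent and uniform, so determining their order takes at least $\log(M!)/\log3$ comparisons in expectation. By convexity,
\[
\E\log(M!)\ge\E[M\log(M/e)]=\Omega(n\log n).
\]
This bound holds on average over tables, and hence for some table.
\end{proof}

Taking $K=\lceil2N/m\rceil$ shows that the number of training instances in Theorem~\ref{thm:main} has the right form.

\begin{corollary}
For every constant $C'$ there is $\delta>0$ such that the following holds for all large $n$ and all $m\le2^n$. A sorter that makes at most $C'(n+H_P)$ expected comparisons on every $m$-state source needs at least $mn^{\delta}$ training instances.
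\end{corollary}

Next we show that the error term cannot be absorbed by $n+H_P$.

\begin{theorem}\label{thm:error}
Let $2\le k\le n$ and $1\le N\le2^n$. For every sorter that uses $N$ training instances, there is a distribution $P$ with $H_P\le n+1$ and $\Delta_1(P)\le n\log(2k)$ on which it makes $\Omega(n\log k)$ comparisons in expectation.
\end{theorem}

\begin{proof}
Form $\lfloor n/k\rfloor$ disjoint groups of $k$ consecutive indices. Generate $2N$ independent instances, each obtained from $(1,\dots,n)$ by permuting every group uniformly and independently. Let $P$ choose one of these instances uniformly. Then $H_P\le\log(2N)\le n+1$. The point mass at $y=(1,\dots,n)$ has width $1$, and against this $y$ every $D_i$ is less than $2k$. So $\Delta_1(P)\le n\log(2k)$.

With probability at least $1/2$, the new input is one of the $2N$ instances that was not drawn in training. Given this event and the training set, its groups are independently and uniformly permuted. Sorting them takes at least $\lfloor n/k\rfloor\log(k!)/\log3=\Omega(n\log k)$ comparisons in expectation. Some choice of the $2N$ instances attains the average.
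\end{proof}

\section{Sources of Small Width}\label{sec:sources}

Theorem~\ref{thm:main} gives optimal sorting for every distribution of polynomial width. We now apply it to specific models. Each corollary refers to the algorithm of Section~\ref{sec:alg} with $m\le n^c$, and holds with probability at least $1-1/n$ over training.

\subsection{Random Walks and Hidden Markov Models}

Formally, an $m$-state source draws an initial state $Z_1\in[m]$. For $i=1,\dots,n$ it then draws $(Y_i,Z_{i+1})\in\R\times[m]$ from a law that, given the entire history, depends only on $i$ and $Z_i$. In a random walk on a weighted directed graph, $Z_i$ is the current vertex and $Y_i$ is its label.

Let $Q_{a,z}$ be the law of $Y_{\ge a}$ when the source is started in state $z$ at step $a$. Given any prefix, the law of $Y_{\ge a}$ is a convex combination of $Q_{a,1},\dots,Q_{a,m}$. So~\eqref{eq:width} holds with $\nu_a=\frac1m\sum_zQ_{a,z}$.

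\begin{corollary}
If $P$ is an $m$-state source, and in particular if it is given by a random walk on a labeled graph with $m$ vertices, then the expected sorting time is $O(n+H_P)$. More generally, suppose that $X\sim P$ can be coupled with the output $Y$ of an $m$-state source so that $\E[\frac1n\sum_iD_i]\le\eta$. Then the expected sorting time is $O(n+H_P+n\log\eta)$.
\end{corollary}

\begin{proof}
In the first case $\Delta_m(P)=0$. In the second, concavity of the logarithm gives $\Delta_m(P)\le\E\,d(X,Y)\le n\log\eta$.
\end{proof}

\subsection{Low-Rank Distributions}

Say that $P$ has \emph{rank at most $r$} if, for every $a$, the conditional laws of the suffix given the prefix span a vector space of signed measures of dimension at most $r$. Negative coefficients are allowed, so this is a weaker requirement than having $r$ hidden states.

\begin{corollary}
If $P$ has rank at most $m/2$, then the expected sorting time is $O(n+H_P)$.
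\end{corollary}

\begin{proof}
We use an approximate barycentric spanner~\cite{awerbuch}. Fix $a$, and let $r\le m/2$ be the dimension of the span. The conditional laws form a bounded set in this space. Choose $r$ of them, $Q_1,\dots,Q_r$, whose determinant in some fixed basis is, in absolute value, at least half the supremum over all such choices. By Cramer's rule, every conditional law is a linear combination of the $Q_j$ with coefficients in $[-2,2]$. It is therefore at most $2\sum_jQ_j$. So~\eqref{eq:width} holds with $\nu_a=\frac1r\sum_jQ_j$, and $\Delta_m(P)=0$.
\end{proof}

\section{Conclusion}

Optimal self-improving sorting does not require independent keys. It is enough that the past of the input passes $O(\log n)$ bits to its future, in the sense of~\eqref{eq:width}. This covers random walks and hidden Markov models with polynomially many states. The number of training instances needed is the number of states times an arbitrarily small power of $n$, and the running time degrades at the optimal rate when the model is wrong.

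Our algorithm relies on the dependence following the given order of the indices, and on the training instances being independent. It would be interesting to remove either assumption, and to obtain similar guarantees for Delaunay triangulations.

\appendix

\section{Omitted Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:time}]
\emph{Training.} Fix a tree and a training instance. A root-to-leaf path along which this instance survives is determined by the number of value tests at each index. These are at most $s$ numbers with sum at most $h+s$. So the number of such paths is at most
\[
\binom{h+2s}{s}=2^{O(\gamma h\log(2/\gamma))}\le2^g
\]
for small enough $\gamma$. Over all trees there are thus $O(nN2^g\log n)$ pairs of a node and one of its survivors. This also bounds the number of nodes up to a constant factor, since the parent of a dead leaf has survivors.

Computing ranks, medians and children takes polylogarithmic time per pair. We also sort the $nN$ training keys and store the code of each one. Since $nN2^g\le mn^{1+5\varepsilon/6}$, the total time and space are $O(mn^{1+\varepsilon})$.

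\emph{Tests and endpoint searches.} Call the task of finding the place of a training key in $L$ a \emph{placement}. We first bound all other work in a pass. The gap after checkpoint $t$ is $1+\lfloor\gamma t\rfloor\ge\gamma(t+1)/2$. If a key undergoes $t_i$ value tests, the budgets of its endpoint searches therefore sum to $O((t_i+1)/\gamma)$. It also requires $O(t_i+1)$ placements. Hence a phrase takes $O(\log n)$ amortized time and $O(\log n)$ placements, including the ordinary search at a dead leaf.

Pass $j$ has at most $\lceil n/s\rceil+F_j$ phrases. So it takes $O(n+F_j\log n)$ time apart from placements, and makes $O(n+F_j\log n)$ placements. It remains to carry out the placements in constant amortized time each, plus $O(n)$ expected time overall.

\emph{Placements in the first pass.} Sorting the landmarks and finding their codes by binary search in $G$ takes $O(n/\log n)$ time. We store them in an array, where a finger search is a doubling search.

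The blocks do not interact in this pass, so we process them together in rounds. In each round, every unfinished block runs until it needs a placement. We radix sort the codes of the requested keys in base $\lceil\sqrt n\rceil$, and merge them with the codes of the landmarks. Codes are at most $n^{O(1)}$, so a round with $q$ requests takes $O(q+n/\log^2n)$ time. A block has at most $s$ phrases and hence makes $O(\log^2n)$ requests. There are thus $O(\log^2n)$ rounds, and their total overhead is $O(n)$.

\emph{Placements in the second pass.} Each bucket keeps its list in the structure of Fact~\ref{fact:finger}, with a sentinel at each end. We keep a pointer to every inserted input key, so an endpoint that is an input key needs no search. Two comparisons decide whether an endpoint lies outside the bucket.

Besides input keys, the list contains \emph{markers}, which are training keys that were placed earlier. The bucket stores the codes of its markers in the structure of Fact~\ref{fact:fusion}. An array indexed by codes points to the markers' list items. Its entries are written before they are read, so it needs no initialization.

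To place a training key $\theta$ that lies in the bucket and is not already a marker, find its predecessor and successor among the markers, using the sentinels if necessary. Run finger searches for $\theta$ from both, in alternating steps, until one finishes. Then insert $\theta$ as a marker. If the placement was caused by the outcome $x_i=\theta$, insert $x_i$ next to this marker.

After each checkpoint or equality outcome, delete every marker whose two neighbors in the list are markers. At most two markers were added since the previous cleanup, so this takes $O(1)$ operations, and there are never more than four consecutive markers. A stretch of the list with $k$ input keys therefore has $O(k+1)$ items. This shows that the budget $O(t+1)$ in Step~2 is sufficient. Markers are omitted from the output.

We bound the finger searches for placements by the usual analysis of repeated list splitting (see, e.g.,~\cite{hoffmann}). A \emph{run} is a maximal sequence of consecutive input keys in a list. Let $\Psi$ be the sum of $\log(1+k)$ over all runs, where $k$ is the length of the run. Then $0\le\Psi\le n$. Inserting an input key does not decrease $\Psi$, and our deletions do not change it. A placement that splits a possibly empty run into parts of sizes $k\le k'$ takes $O(1+\log(1+k))$ search steps, and increases $\Psi$ by
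\[
\log\frac{(1+k)(1+k')}{1+k+k'}\ge\log(1+k)-1.
\]
These searches therefore take $O(n)$ time in total, plus $O(1)$ per placement.

Finally, consider the operations on marker codes. A fixed set of $\lceil3\log^3n\rceil$ keys contains no landmark with probability at most $(1-1/\log^2n)^{3\log^3n}\le n^{-3}$. By a union bound over intervals of the sorted order, with probability at least $1-n^{-2}$ every bucket has $O(\log^3n)$ input keys. Each bucket then has $O(\log^3n)$ markers at all times, and every operation takes $O(1)$ time by Fact~\ref{fact:fusion}. In the remaining event, each of the $O(n\log n)$ operations takes $O(\log n)$ time, which adds $o(1)$ to the expectation.
\end{proof}

\end{document}
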